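# THE CONSTRAINT CONES OF LINEAR VECTOR PROGRAMMING WITHOUT ORDER COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study affine vector programs under Slater's condition, with a given constraint cone $K$ of any dimension and a given finite-dimensional objective cone $C$. Both cones are closed and pointed and have interior points. If the objective space is not order complete, the duality theorem can hold only when $K$ is a second-order cone, and we determine all pairs $(K,C)$ for which it holds. If $C$ is polyhedral and not simplicial, Kuhn–Tucker's theorem holds exactly when $K$ is a second-order cone or $\dim K\leqslant3$. When $K$ is polyhedral, symmetric or decomposable, we determine the pairs satisfying Kuhn–Tucker's theorem for every such $C$.

## § 1. Introduction

Wang [1], following Shi [2] and Zowe [3], treats the duality theorem and Kuhn–Tucker's theorem for programs whose objective takes values in an order complete space. The constraint cone is only required to have an interior point. Order completeness is a severe condition: in finite dimensions it admits only the componentwise order.

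If all convex programs are allowed, this condition cannot be removed [4–6]. For a non-simplicial polyhedral order it is also known that positive maps need not extend from the subspaces of $R^n$ [7]. These converse results are free to choose the constraints, whereas in conic programming the constraint cone is given in advance. We therefore ask *which constraint cones can take the place of order completeness*.

We consider affine programs under Slater's condition, with constraint cone $K$ of any dimension and objective cone $C$ of finite dimension. Both are closed and pointed and have interior points. For the duality theorem the answer is complete (Theorem 4).

| Constraint cone $K$ | Objective cones $C$ for which duality holds |
|---|---|
| $\dim K\leqslant2$ | all cones |
| second-order cone, $\dim K=3$ | symmetric cones |
| second-order cone, $\dim K\geqslant4$ | direct sums of rays and second-order cones |
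| any other cone | simplicial cones, i.e. order complete orders |

Thus each single constraint cone other than a second-order cone already forces order completeness.

Kuhn–Tucker's theorem concerns only programs which have a solution, so it is a weaker requirement. For a non-simplicial polyhedral $C$ it holds exactly when $K$ is a second-order cone or $\dim K\leqslant3$. We also settle it for all $C$ when $K$ is polyhedral, symmetric or decomposable (Theorem 5). For this weaker theorem the remaining pairs are not classified.

The closest result we know on pairs of cones is the theorem of Aubrun, Lami, Palazuelos and Plávala [8]: the minimal and maximal tensor products of two finite-dimensional cones agree only if one of them is simplicial. Our problem has further solutions, and we do not use that theorem.

Several ingredients are known. The reduction to polygons follows an idea of [9], and the degeneration of cones goes back to Benzécri [10]. For complex matrices, the sufficiency in the second row of the table is the quadratic case of the matrix Markov–Lukács theorem [11]. Lemma 5 is a vector counterpart of a theorem of Sturm and Zhang [12]. The automorphism groups built in Theorem 3 are of the kind familiar from the geometry of state spaces [13].

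## § 2. Definitions and Symbols

All spaces are real. A *cone* is a closed convex pointed cone with non-empty interior in a non-zero topological vector space. Its dimension is that of the space. Throughout, $K\subset Y_1$ and $C\subset Y_0$ are cones, and $\dim Y_0<\infty$. Isomorphisms of cones are linear isomorphisms.

A *section* of $K$ is a set $K\cap E$, where the subspace $E$ meets $\operatorname{int}K$. A non-zero face is regarded as a cone in its span, and a *facet* is a face of codimension one. A vector is *extreme* if it generates an extreme ray. The dual cone is $C^*$, and $\ell\otimes y$ is the map $k\mapsto\ell(k)y$. A cone is *decomposable* if it is a direct sum of two cones. A cone $C'$ is a *retract* of $C$ if its identity map factors through $C$ by positive linear maps.

If $T:Y_1\to Y_0$ is positive and $e\in\operatorname{int}K$, then
$$T[-e,e]\subset[-Te,Te].\tag{1}$$
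The right side is compact. Hence $T$ is continuous, and a family of positive maps which is bounded at $e$ is bounded at every point.

A cone is *simplicial* if it is isomorphic to some $R^m_+$. The space $Y_0$ is order complete if and only if $C$ is simplicial. This is also equivalent to the interpolation property: whenever $a_1,a_2\leqslant b_1,b_2$, some $y$ satisfies $a_1,a_2\leqslant y\leqslant b_1,b_2$. Krein's theorem says that a positive functional on a section has a positive extension. For these facts see [14].

A *second-order cone* is a cone isomorphic to $\{(t,x)\in R\times H\mid |x|\leqslant t\}$, where $H$ is an inner product space. In dimension $n$ it is denoted by $L_n$; thus $L_1=R_+$ and $L_2\cong R^2_+$. The automorphisms of $L_n$ act transitively on its interior, and also on the linear half-spaces whose boundary meets its interior.

A finite-dimensional cone is *symmetric* if its automorphisms act transitively on its interior and it is self-dual for some inner product. We use the following facts from [15].

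- Symmetric cones are the cones of squares of Euclidean Jordan algebras, and these algebras are direct sums of simple ones.
- A simple algebra of rank at most two gives a second-order cone.
- A simple algebra of rank $r$ contains the real symmetric $r\times r$ matrices as a unital subalgebra. We write $S^r_+$ for their cone; $S^2_+\cong L_3$.

The cone of a subalgebra is a retract of the whole cone, since self-duality makes the orthogonal projection positive.

Let $X$ be a vector space, and let $f:X\to Y_0$ and $g:X\to Y_1$ be affine. We consider
$$(LP)\qquad f(x)\to\min,\qquad g(x)\leqslant0,$$
always under Slater's condition: $-g(x_0)\in\operatorname{int}K$ for some $x_0$. A *solution* is a feasible $\hat x$ such that $f(\hat x)\leqslant f(x)$ for all feasible $x$. Affine equality constraints can be absorbed into $X$.

**Definition 1.** *$(K,C)$ is a duality pair if, for every problem $(LP)$ and every lower bound $\mu$ of $f$ on the feasible set, there is a positive linear map $T:Y_1\to Y_0$ such that*
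$$f(x)+Tg(x)\geqslant\mu,\quad\forall x\in X.$$
*It is a Kuhn–Tucker pair if this holds whenever $\mu=f(\hat x)$ for a solution $\hat x$.*

For order complete $Y_0$, these properties correspond to the affine cases of Theorems 7 and 8 of [1].

## § 3. Basic Propositions

**Proposition 1.** a) *$(K,C)$ is a Kuhn–Tucker pair if and only if every positive linear map from a section of $K$ into $C$ has a positive linear extension to $Y_1$.*

b) *$(K,C)$ is a duality pair if and only if $(K\oplus R_+,C)$ is a Kuhn–Tucker pair.*

*Proof* a) Let $T_0$ be positive on the section $K\cap E$. The problem with $X=E$, $f=T_0$, $g(x)=-x$ has the solution $0$. A multiplier $T$ satisfies $T_0x-Tx\geqslant0$ on all of $E$, so it extends $T_0$.

Conversely, assume $\hat x=0$ and $f(0)=0$. Write $-g(x)=k_0+Gx$, where $k_0\in K$. If $tk_0+Gx\in K$, then $x/t'$ is feasible for $t'\geqslant\max(t,1)$, so $f(x)\geqslant0$. Since $C$ is pointed, $tk_0+Gx\mapsto f(x)$ is a well defined positive map on a section. Its positive extension $T$ satisfies $f+Tg=0$.

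b) Let $(K,C)$ be a duality pair, and let $T_0$ be positive on the section $(K\oplus R_+)\cap E$. On the affine space $\{x\mid(x,1)\in E\}$ take $f(x)=T_0(x,1)$, $g(x)=-x$ and $\mu=0$. We obtain a positive $T$ such that the affine map $f-T$ has its values in $C$. This map must be a constant $y\in C$, and $(x,t)\mapsto Tx+ty$ extends $T_0$.

Conversely, assume $x_0=0$, and write $-g(x)=k_0+Gx$ and $f(x)-\mu=y_0+Fx$. If $t\geqslant0$ and $tk_0+Gx\in K$, then $x/t'$ is feasible for every $t'>t$. Hence $ty_0+Fx\in C$. Therefore $(tk_0+Gx,t)\mapsto ty_0+Fx$ is well defined and positive on a section. A positive extension $(k,t)\mapsto Tk+ty$ gives $f+Tg=\mu+y\geqslant\mu$. ∎

**Proposition 2.** a) *If $(K,C)$ is a Kuhn–Tucker pair, so is $(K',C)$ for every section $K'$ of $K$. Conversely, it is enough to check the finite-dimensional sections.*

*Now let $(K,C)$ be a Kuhn–Tucker pair with $\dim K<\infty$.*

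b) *If $F$ is a facet of $K$, or the dual of a facet of $K^*$, then $(F\oplus R_+,C)$ is a Kuhn–Tucker pair.*

c) *If $C'$ is a retract of $C$, a face of $C$, or the dual of a face of $C^*$, then $(K,C')$ is a Kuhn–Tucker pair.*

*Proof* We use Proposition 1 a). Let $T_0$ be the map to be extended, $E$ its domain, and $e\in E$ an interior point of the constraint cone.

a) For the first assertion, extend to $Y_1$ and restrict. For the second, extend $T_0|_{E\cap V}$ to each finite-dimensional subspace $V\ni e$. By (1), these extensions have a pointwise limit along an ultrafilter refining the order filter of the subspaces $V$. This limit is the required extension.

b) Let $F$ be a facet of $K$. Choose coordinates $(x,z)$ with $F\subset\{z=0\}$ and $(0,1)\in\operatorname{int}K$. The cones $K_n=\{(x,z)\mid(x,z/n)\in K\}$ are isomorphic to $K$ and decrease to $K_\infty=F\oplus R_+$. In the dual case, apply this construction to $K^*$ and take duals. We get copies $K_n$ of $K$ which increase, with union dense in $K_\infty=F\oplus R_+$.

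Take $\varphi\in\operatorname{int}K_\infty^*$ and $c\in\operatorname{int}C$. In both cases, for $\varepsilon>0$ and large $n$, the map $T_0+\varepsilon\varphi\otimes c$ is positive on $K_n\cap E$, and $K_n$ contains a fixed ball about $e$. Its extensions are therefore bounded. Pass to a limit as $n\to\infty$, and then as $\varepsilon\to0$.

c) The case of a retract is immediate. If $T_0$ maps into a face of $C$, then so does each positive extension, because every $k\in K$ lies below a multiple of $e$.

Let $G$ be a face of $C^*$, let $V$ be its span, and let $T_0:E\to V^*$ be positive. By (1) and a perturbation as in b), we may assume $\gamma(T_0k)>0$ for all non-zero $\gamma\in G$ and $k\in K\cap E$. Let $N\subset E\otimes Y_0^*$ be generated by the tensors $k\otimes\gamma$, where $k\in K\cap E$ and $\gamma\in C^*$. It has a compact base.

Suppose $\sum k_i\otimes\gamma_i\in N$ lies in $E\otimes V$, with all $k_i\ne0$. For $\varphi\in\operatorname{int}K^*$ we get $\sum\varphi(k_i)\gamma_i\in G$, so all $\gamma_i\in G$. Thus $T_0$, viewed as a functional on $E\otimes V$, is strictly positive on the non-zero elements of $N\cap(E\otimes V)$. Separating its kernel from the base of $N$, we extend it to a functional positive on $N$. This functional is a positive map $E\to Y_0$ which lifts $T_0$. Extend it to $Y_1$ and compose with the restriction $Y_0\to V^*$. ∎

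By Proposition 1 b), the property of being a duality pair also passes to sections of $K$ and to the cones $C'$ in c).

**Proposition 3.** a) *$(K,C)$ is a Kuhn–Tucker pair if $C$ is simplicial, if $\dim K\leqslant3$, or if $K$ is a second-order cone.*

b) *If $(R^4_+,C)$ is a Kuhn–Tucker pair, then $C$ is simplicial.*

*Proof* a) For simplicial $C$, apply Krein's theorem to each coordinate. If $\dim K\leqslant3$, every proper section is simplicial, so its identity map extends to a positive projection. For a section of $L_n$ we may assume $(1,0)\in E$, and then the orthogonal projection onto $E$ is positive. The infinite-dimensional case follows from Proposition 2 a).

b) Let $a_1,a_2\leqslant b_1,b_2$. The map $-x_1a_1-x_2a_2+x_3b_1+x_4b_2$ is positive on the section $x_1+x_2=x_3+x_4$. Any extension is obtained by adding $(x_1+x_2-x_3-x_4)y$. Its positivity means $a_1,a_2\leqslant y\leqslant b_1,b_2$. ∎

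**Lemma 1.** *Let $\dim K\geqslant3$ and $e\in\operatorname{int}K$. If all three-dimensional sections through $e$ are second-order cones, then $K$ is a second-order cone.*

*Proof* Define $\tau$ and $\nu$ by
$$\tau(y)-\nu(y)=\sup\{t\mid te\leqslant y\},\qquad\tau(y)+\nu(y)=\inf\{t\mid y\leqslant te\}.$$
Then $K=\{\nu\leqslant\tau\}$. On a second-order section with $e=(1,0)$, we have $\tau(t,x)=t$ and $\nu(t,x)=|x|$. Any two vectors lie in the span of such a section. Hence $\tau$ is linear, $\nu(y+te)=\nu(y)$, and $\nu$ is a norm on $\ker\tau$ satisfying the parallelogram law. ∎

## § 4. Polyhedral Objective Cones

We first show that a polygon with at least four vertices can be inscribed projectively in any plane convex body, with four points of contact chosen almost freely.

**Lemma 2.** *Let $\Pi\subset R^3$ be a non-simplicial polyhedral cone. Let $B$ be a convex body in an affine plane of $R^3$ not containing $0$. Suppose $c_0\in\partial B$ has a unique supporting line $\Lambda$, and let $a,b$ be distinct points of $\partial B\setminus\Lambda$. If $c\in\partial B\setminus\{c_0\}$ is close enough to $c_0$, then $a,c_0,c$ are not collinear, and there is a linear map $\Phi$ such that*
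$$\{a,b,c_0,c\}\subset\Phi(\Pi)\subset R_+B.$$

*Proof* Let $v_1,\dots,v_N$, $N\geqslant4$, generate the extreme rays of $\Pi$ in cyclic order. Normalize them so that $v_j=v_3+x_jv_1+y_jv_2$ for $j\geqslant3$. The supporting functional of the facet spanned by $v_3,v_4$ is positive on the other generators. Scale $v_1,v_2$ so that it has equal values on them. After a common scaling, and an interchange of $v_1,v_2$ if needed, we have
$$v_4=v_3+v_1-v_2,\qquad x_j+y_j>0\quad(j\geqslant5).$$

The points $a,b,c_0$ are not collinear, since otherwise their line would support $B$ at $c_0$. Write
$$c-c_0=\lambda(a-c_0)-\mu(b-c_0).$$
Let $d$ be the signed distance from $\Lambda$, non-negative on $B$. As $c\to c_0$, we have $d(c)=o(|c-c_0|)$, so $\lambda d(a)/(\mu d(b))\to1$. In particular, $\lambda$ and $\mu$ are non-zero and have the same sign. This proves the first assertion. Interchanging $a,b$ if necessary, assume $\lambda,\mu>0$. Put
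$$\Phi v_1=\lambda a,\qquad\Phi v_2=\mu b,\qquad\Phi v_3=(1-\lambda+\mu)c_0.$$
Then $\Phi v_4=c$. For $j\geqslant5$, the vector $\Phi v_j$ is a positive multiple of a point $z_j$ of the plane with
$$|z_j-c_0|=O(\lambda),\qquad d(z_j)=(x_j+y_j+o(1))\lambda d(a).$$
The tangent cone of $B$ at $c_0$ is the half-plane $d\geqslant0$. Hence $z_j\in B$ when $c$ is close enough to $c_0$. ∎

We need two classical theorems. The directions of the segments in the boundary of a convex body in $R^3$ form a set of measure zero [16]. A three-dimensional normed space is Euclidean if every two-dimensional subspace is the range of a projection of norm one [17].

**Theorem 1.** *Let $C$ be polyhedral and not simplicial, and let $\dim K\geqslant4$. If $(K,C)$ is a Kuhn–Tucker pair, then $K$ is a second-order cone.*

*Proof* By Proposition 2 a) and Lemma 1, we may assume $\dim K=4$. Take $C$ of least dimension among the non-simplicial polyhedral cones which form a Kuhn–Tucker pair with $K$. By Proposition 2 c), all proper faces of $C$ and of $C^*$ are simplicial. A polytope which is both simplicial and simple is a simplex or a polygon. Hence $\dim C=3$.

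Fix $e\in\operatorname{int}K$, and put $Q=\{\varphi\in K^*\mid\varphi(e)=1\}$. This is a three-dimensional convex body. We claim that for each non-zero $p\in Y_1^*$ with $p(e)=0$, there is an affine map $A_p$ of the affine hull of $Q$ such that
$$A_pQ\subset Q,\qquad A_p(x+p)=A_px,\qquad A_px-x\in Rp.\tag{2}$$
By compactness and [16], it suffices to treat those $p$ which are parallel to no segment in $\partial Q$.

Let $E=\ker p$, let $\pi:Y_1^*\to E^*$ be the restriction, and put $B=\pi Q$. Every $s\in\partial B$ has exactly one preimage $\tilde s$ in $Q$. Choose $c_0,\Lambda,a,b$ as in Lemma 2, and apply that lemma to $\Pi=C^*$. The resulting map $\Phi:Y_0^*\to E^*$ is the adjoint of a positive map on $K\cap E$. If $T$ is a positive extension of the latter, then $\pi T^*=\Phi$ and $T^*C^*\subset K^*$. Therefore $\tilde a,\tilde b,\tilde c_0,\tilde c$ lie in the range of $T^*$, which has dimension at most three.

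Let $\sigma$ be the linear right inverse of $\pi$ sending $a,b,c_0$ to $\tilde a,\tilde b,\tilde c_0$. Given another $b'\in\partial B\setminus\Lambda$, choose $c$ admissible for both $(a,b)$ and $(a,b')$. The first pair shows that $\tilde a,\tilde c_0,\tilde c$ span the range of $\sigma$. The second shows that this range contains $\tilde b'$. Thus $\sigma b'=\tilde b'\in Q$. The closed convex hull of $\partial B\setminus\Lambda$ is $B$, so $\sigma B\subset Q$. Hence $A_p=\sigma\pi$ satisfies (2).

The linear part of $A_p$ is a projection with kernel $Rp$ which maps $Q-Q$ into itself. Applying [17] to the adjoint projections, we find a Euclidean structure in which $Q-Q$ is a ball. Then $A_p$ is the orthogonal projection onto a plane $H_p$ perpendicular to $p$.

Since $Q-Q$ is strictly convex, each non-zero functional $\langle\cdot,u\rangle$ has a unique maximum point $x(u)$ on $Q$. If $u\perp p$, then $A_px(u)$ is also a maximum point, so $x(u)\in H_p$. It follows that
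$$x(u)-x(u')\in\operatorname{span}(u,u').$$
Take an orthonormal basis $e_1,e_2,e_3$, and put the origin at $H_{e_1}\cap H_{e_2}\cap H_{e_3}$. Then $x(e_i)\in Re_i$. Whenever $u,e_1,e_2$ are independent,
$$x(u)\in\operatorname{span}(u,e_1)\cap\operatorname{span}(u,e_2)=Ru.$$
By continuity, $x(u)\in Ru$ for all $u\ne0$. But $x(u)$ is the gradient of the support function of $Q$, so that function is constant on the unit sphere. Hence $Q$ is a ball, and $K^*$ and $K$ are second-order cones. ∎

## § 5. The Constraint Cone of a Duality Pair

Let $(S,C)$ be a duality pair with $\dim S<\infty$, and let $\ell$ be a linear functional taking both signs on $S$. We call $S\cap\{\ell\geqslant0\}$ a *cap*. Applying Proposition 1 to the graph of $\ell$, we obtain:
$$\text{if }T_0\text{ is positive on the cap, then }T_0-\ell\otimes y\text{ is positive on }S\text{ for some }y\in C.\tag{3}$$

Call a three-dimensional cone $S$ *round* if neither $S$ nor $S^*$ has a facet. Each non-zero $k\in\partial S$ then has a supporting functional $\varphi_k\in S^*$, unique up to a positive factor. It vanishes on $S$ only along the ray of $k$.

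**Lemma 3.** *Let $(S,C)$ be a duality pair with $S$ round, and let $p,q,c$ lie on three distinct extreme rays of $S$. Let $\gamma$ be extreme in $C^*$, and let $a,b\in C$ satisfy $\gamma(a)=\varphi_c(p)$ and $\gamma(b)=\varphi_c(q)$. Then there is a positive map $T$ with*
$$Tp=a,\qquad Tq=b,\qquad\gamma\circ T=\varphi_c.$$

*Proof* We first show that for each $\varepsilon>0$, a non-empty compact set $Z\subset\{\gamma\leqslant0\}$ has an upper bound $w$ with $\gamma(w)\leqslant\varepsilon$. Choose $u\in\operatorname{int}C$ with $\gamma(u)=\varepsilon/2$. There are $z_1,\dots,z_n\in Z$ such that each point of $Z$ lies below some $z_i+u$. Scalar conic duality gives
$$\inf\{\gamma(v)\mid v\geqslant z_i,\ \forall i\}=\max\Big\{\sum\gamma_i(z_i)\Bigm|\gamma_i\in C^*,\ \sum\gamma_i=\gamma\Big\}.$$
Since $\gamma$ is extreme, each $\gamma_i$ is a non-negative multiple of $\gamma$, so this value is at most $0$. Take a feasible $v$ with $\gamma(v)\leqslant\varepsilon/2$, and put $w=v+u$.

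Since $p+q\in\operatorname{int}S$, approximation and (1) allow us to assume $a,b\in\operatorname{int}C$. Write $k=sp+tq+rc$ and $\ell(k)=r$, and let $k$ range over a compact base of the cap. If $r=0$, then $sa+tb\in\operatorname{int}C$. Hence there is a $\delta>0$ such that $sa+tb\in C$ whenever $r\leqslant\delta$.

Let $Z$ consist of $0$ and the vectors $-(sa+tb)/r$ with $r\geqslant\delta$. Since $\gamma(sa+tb)=\varphi_c(k)\geqslant0$, the first paragraph provides $w$. The map $T_0k=sa+tb+rw$ is positive on the cap. By (3), we get a positive $T$ on $S$ with $Tp=a$, $Tq=b$ and $0\leqslant\gamma(Tc)\leqslant\varepsilon$. Let $\varepsilon\to0$ and use (1). In the limit, $\gamma\circ T$ and $\varphi_c$ agree on the basis $p,q,c$. ∎

**Theorem 2.** *If $(K,C)$ is a duality pair and $C$ is not simplicial, then $K$ is a second-order cone.*

*Proof* This is trivial for $\dim K\leqslant2$. By Lemma 1, it suffices to treat a three-dimensional section $S$. If $S$ or $S^*$ had a facet, then $S\oplus R_+$ or its dual would have a facet isomorphic to $R^3_+$. Propositions 2 b) and 3 b) would then make $C$ simplicial. Thus $S$ is round.

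Take $C$ of least dimension among the non-simplicial cones which form a duality pair with $S$. Then $\dim C\geqslant3$, and all proper faces of $C$ and $C^*$ are simplicial. Since $S\oplus R_+$ is not a second-order cone, Theorem 1 shows that $C$ is not polyhedral.

Suppose that extreme vectors $a,b$ span a two-dimensional face of $C$. The faces $C^*\cap a^\perp$ and $C^*\cap b^\perp$ have finitely many extreme rays, whereas $C^*$ has infinitely many. So some extreme $\gamma$ is positive on both $a$ and $b$. Choose $p,q,c$ on distinct extreme rays of $S$, scale $p,q$ suitably, and take $T$ from Lemma 3.

Since $p+q$ is interior, $T$ maps $S$ into the face spanned by $a,b$. The coefficient of $a$ in $Tk$ is a non-zero positive functional on $S$ vanishing at $q$. It is therefore positive at $c$. This contradicts $\gamma(Tc)=0$.

Consequently every non-zero proper face of $C$ is a ray. Fix an extreme $\gamma\in C^*$, and let $z$ generate $C\cap\ker\gamma$. Fix $a,b$ on two other extreme rays, with non-zero supporting functionals $\alpha,\beta$. For $p,q,c$ on distinct extreme rays of $S$, consider the classical triple ratio
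$$\rho(p,q,c)=\frac{\varphi_p(q)\,\varphi_q(c)\,\varphi_c(p)}{\varphi_p(c)\,\varphi_q(p)\,\varphi_c(q)}.$$
It does not change when the vectors or functionals are rescaled.

Scale $p,q$ and take $T$ from Lemma 3. The functionals $\alpha T,\beta T,\gamma T$ are positive multiples of $\varphi_p,\varphi_q,\varphi_c$. Also $Tc$ is a positive multiple of $z$, because $\gamma(Tc)=0<\alpha(Tc)$. Hence
$$\rho(p,q,c)=\frac{\alpha(b)\,\beta(z)\,\gamma(a)}{\alpha(z)\,\beta(a)\,\gamma(b)}.$$
So $\rho$ is a positive constant. Interchanging $p$ and $q$ replaces $\rho$ by $1/\rho$, and therefore $\rho=1$.

Fix $p,q$. Choose coordinates $(s,t,r)$ with $p=(1,0,0)$, $q=(0,1,0)$, $\varphi_q=s$ and $\varphi_p=t$. In the plane $s=1$, the boundary of $S$ is the graph $t=\theta(r)$ of a differentiable convex function, positive for $r\ne0$. For $c=(1,\theta(r),r)$ we obtain
$$1=\rho(p,q,c)=\frac{r\theta'(r)-\theta(r)}{\theta(r)}.$$
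Thus $\theta$ is a constant multiple of $r^2$ on each side of $0$. In other words, both boundary arcs between $p$ and $q$ are arcs of conics. Since $p,q$ are arbitrary and an arc determines its conic, the whole boundary is one conic. Hence $S\cong L_3$. ∎

## § 6. The Duality Theorem

It remains to find the objective cones which go with $L_n$.

**Lemma 4.** *Suppose that for every $3\leqslant d\leqslant n$, statement (3) holds for one cap of $S=L_d$. Then $(L_n,C)$ is a duality pair. Moreover, for a fixed cap, the set $\mathcal D$ of maps $T+\ell\otimes y$, with $T$ positive on $L_d$ and $y\in C$, is closed.*

*Proof* Let $T_0$ be positive on a section $(L_n\oplus R_+)\cap E$. Let $E_1$ be the projection of $E$ to $R^n$, so that $L_n\cap E_1\cong L_d$. By Proposition 3 a), it suffices to extend $T_0$ to $E_1\times R$, and we may assume $d\geqslant3$.

If $E\ne E_1\times R$, then $E$ is the graph of a functional $\ell$ which is positive somewhere on $L_d$. We must write $T_0=T+\ell\otimes y$ as in (3). If $\ell\geqslant0$ on $L_d$, take $y=0$. Otherwise use (3), since all caps of $L_d$ are equivalent under automorphisms.

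For the last assertion, evaluate a convergent sequence in $\mathcal D$ at an interior point of the cap. By (1), both of its components are bounded. ∎

We realize $L_3$ as the closed convex cone generated by the vectors $(1,r,r^2)$, $r\in R$. Positive maps on $L_3$ then correspond to polynomials $P:R\to C$ of degree at most two. We call them *positive quadratics*.

**Theorem 3.** *$(L_3,C)$ is a duality pair if and only if $C$ is symmetric.*

*Proof* $\Rightarrow$: *Step 1. Interpolation by quadratics.* Let $a\in C$ and $\gamma\in C^*$ be extreme, with $\gamma(a)=1$. We claim that for each $b\in C$ there is exactly one positive quadratic $P_b$ such that
$$P_b(1)=b,\qquad\gamma(P_b(r))=\gamma(b)r^2,\qquad\text{the coefficient of }r^2\text{ is }\gamma(b)a.\tag{4}$$
If $\gamma(b)=0$, then $P_b$ must be affine, hence constant, and the constant $b$ works. Otherwise we may assume $\gamma(b)=1$. Existence follows from Lemma 3 with $p=(0,0,1)$, $q=(1,1,1)$ and $c=(1,0,0)$.

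Let $P,\tilde P$ be two solutions. Put
$$m=\tfrac12(P(0)+\tilde P(0)),\qquad z=\tfrac12(P(0)-\tilde P(0)).$$
Then $m\pm z\in C$, $\gamma(m)=\gamma(z)=0$, and $P(r)-\tilde P(r)=2(1-r)z$. Averaging $t^2P(1/t)$ and $t^2\tilde P(-1/t)$ gives $a-tz+t^2m\in C$ for all $t$. Therefore
$$\begin{aligned}W(t)&=(1-t^2)a-tz+2t^2m\\&=(1-t^2)(a-tz+t^2m)+t^2\big((1+t^2)m-tz\big)\end{aligned}$$
lies in $C$ for $|t|\leqslant1$. By (3), there is a $y\in C$ with $W(t)-(1-t^2)y\in C$ for all $t$.

Taking $t=0$ and using the extremality of $a$, we get $y=\kappa a$. Applying $\gamma$ gives $(1-\kappa)(1-t^2)\geqslant0$ for all $t$, so $\kappa=1$. Thus $-tz+2t^2m\in C$ for all $t$. Dividing by $|t|$ and letting $t\to0$ from both sides gives $z=0$. This proves the claim.

By uniqueness, $b\mapsto P_b(r)$ is additive and positively homogeneous. It extends to a positive linear map
$$M(r)=M_0+rM_1+r^2\gamma\otimes a.$$
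The quadratic $r\mapsto P_b(rs)$ satisfies (4) for the vector $P_b(s)$. Hence $M(r)M(s)=M(rs)$. As $M(1)=I$, each $M(r)$ with $r\ne0$ is an automorphism of $C$. It fixes $C\cap\ker\gamma$ pointwise and sends $a$ to $r^2a$.

*Step 2. Transitivity.* Fix $e\in\operatorname{int}C$. Call an extreme pair $(a,\gamma)$ *adapted* if $a\leqslant e$ and $\gamma(a)=\gamma(e)=1$. For such a pair,
$$M(r)e=e+(r^2-1)a.\tag{5}$$
Every extreme ray of $C$ occurs in an adapted pair: scale $a$ so that $e-a\in\partial C$, and take an extreme supporting functional at that point. By (5), the tangent space at $e$ to the orbit of the automorphism group contains all extreme rays. So all orbits in $\operatorname{int}C$ are open. By connectedness there is only one.

*Step 3. Self-duality.* Let $\Psi$ be the logarithm of the characteristic function of $C$. By [15, Ch. I], the form $\langle x,y\rangle=\Psi''(e)(x,y)$ is an inner product, $\omega=-\Psi'(e)$ lies in $\operatorname{int}C^*$, and $\Psi'(Ae)\circ A=\Psi'(e)$ for every automorphism $A$.

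Let $(a,\gamma)$ be adapted. Taking $A=M(-1)$ and using (5), we get $\omega M_1=0$. Differentiating the same identity for $A=M(r)$ at $r=1$ now gives
$$\langle a,y\rangle=\omega(a)\gamma(y),\quad\forall y\in Y_0.\tag{6}$$

It remains to show that every extreme $\gamma$ with $\gamma(e)=1$ occurs in an adapted pair. Put $F=C\cap\ker\gamma$, and let $a$ minimize $\omega$ on the compact set $C\cap(e-F)$. Then $\gamma(a)=1$, and by minimality the face $G$ generated by $a$ satisfies $G\cap F=\{0\}$.

Choose an extreme $a_1\in G$ with $\gamma(a_1)=1$. Let $P$ be the quadratic (4) for the pair $(a_1,\gamma)$ and the vector $a$. Since $P(0)+P(2)=2a+2a_1$, we have $P(0)\in G\cap F=\{0\}$. Positivity forces the linear coefficient to vanish as well. Hence $a=P(1)=a_1$, and $(a,\gamma)$ is adapted.

By (6), the inner product identifies $C$ with $C^*$. Thus $C$ is symmetric.

$\Leftarrow$: Let $C$ be the cone of a Euclidean Jordan algebra, with unit $1$ and an associative inner product. Suppose $P(t)=c_0+c_1t+c_2t^2\in C$ for $t\geqslant0$. By Lemma 4, it suffices to prove $P\in\mathcal D$, where $\mathcal D$ consists of the sums of a positive quadratic and a term $ty$, $y\in C$.

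Otherwise some functional $\sum\langle m_j,c_j\rangle$ is non-negative on $\mathcal D$ and negative at $P$. In particular, $m_0,m_1\in C$. Adding a small multiple of $1$ to $m_0$ and applying an automorphism, we may assume $m_0=1$.

The quadratic representation $U_xd=2x\circ(x\circ d)-x^2\circ d$ maps $C$ into $C$ [15, Ch. III]. So for $d\in C$,
$$U_{t1-m_1}d=U_{m_1}d-2t\,m_1\circ d+t^2d$$
is a positive quadratic. Testing on it gives $\langle m_2-m_1^2,d\rangle\geqslant0$.

Write the spectral decomposition $m_1=\sum\lambda_ie_i$, where $\lambda_i\geqslant0$, $e_i\in C$ and $\sum e_i=1$. Since $c_2\in C$,
$$\sum_j\langle m_j,c_j\rangle=\sum_i\langle e_i,P(\lambda_i)\rangle+\langle m_2-m_1^2,c_2\rangle\geqslant0.$$
This is a contradiction. ∎

The next proof uses the S-lemma [18]. It says that if a quadratic form $G$ is non-negative wherever a quadratic form $q$ is non-negative, and $q$ is positive somewhere, then $G-\lambda q\geqslant0$ for some $\lambda\geqslant0$.

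**Lemma 5.** *$(L_n,L_m)$ is a duality pair for all $n,m$.*

*Proof* We may assume $m\geqslant3$, and we verify (3) for $S=L_d$, $d\geqslant3$. Write $[\cdot,\cdot]$ for the Lorentz form $tt'-\langle x,x'\rangle$ on either space, and put $H=\ker\ell$. Since $\mathcal D$ is closed, we may assume that $T_0$ maps the non-zero points of the cap into $\operatorname{int}L_m$.

Fix $u\in\operatorname{int}L_m$. Put $T_1=T_0-\tau\ell\otimes u$, with $\tau\geqslant0$ as large as positivity on the cap allows. The cap is generated by null vectors. Hence one of them, $k_0\ne0$, satisfies $T_1k_0\in\partial L_m$. Necessarily $\ell(k_0)>0$.

Write $T_1k_0=\mu\sigma$, where $\mu\geqslant0$ and $\sigma\in\partial L_m$ is non-zero. The functional $[\sigma,T_1\,\cdot\,]$ vanishes at $k_0$ and is non-negative on $L_d$ near $k_0$. It is positive on $(H\cap L_d)\setminus\{0\}$. So it is a non-zero supporting functional at $k_0$, and we may scale $\sigma$ so that
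$$[\sigma,T_1k]=[k_0,k],\quad\forall k.$$

For $\lambda\geqslant0$, define $V_\lambda$ by $V_\lambda=T_1$ on $H$ and $V_\lambda k_0=\lambda\sigma$. Then $V_\mu=T_1$. For $k=h+rk_0$ with $h\in H$, expansion gives
$$[V_\lambda k,V_\lambda k]-\lambda[k,k]=G_\lambda(h),\qquad G_\lambda(h):=[T_1h,T_1h]-\lambda[h,h].\tag{7}$$
If $[h,h]\geqslant0$, then $h$ or $-h$ lies in the cap, so $G_0(h)\geqslant0$. By the S-lemma, $G_\lambda\geqslant0$ on $H$ for some $\lambda\geqslant0$.

We may take $\lambda\leqslant\mu$. Indeed, suppose $\lambda>\mu$. Then $G_\mu(h)\geqslant G_\lambda(h)\geqslant0$ whenever $[h,h]\geqslant0$. If $[h,h]<0$ and $[k_0,h]>0$, put $r=-[h,h]/(2[k_0,h])>0$. Then $h+rk_0$ is a null vector of the cap, so $G_\mu(h)\geqslant0$ by (7). Replacing $h$ by $-h$ and using continuity covers the remaining cases. Thus $\lambda$ can be replaced by $\mu$.

By (7), $V_\lambda$ maps $L_d$ into $L_m\cup(-L_m)$. Since $[\sigma,V_\lambda k]=[k_0,k]>0$ for interior $k$, it maps $L_d$ into $L_m$. Finally,
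$$T_0=V_\lambda+\ell\otimes\Big(\tau u+\frac{\mu-\lambda}{\ell(k_0)}\,\sigma\Big),$$
which proves (3). ∎

**Lemma 6.** *$(L_4,S^3_+)$ is not a duality pair.*

*Proof* Realize $L_4$ as the closed convex cone generated by $(1,z,|z|^2)$, with $z$ complex, and take the cap given by $4-|z|^2\geqslant0$. Let $z_1,z_2,z_3$ be the cube roots of unity.

Consider the compact set of complex $(z,u_1,u_2,u_3)$ satisfying
$$|z|\leqslant2,\qquad\sum|u_j|^2=1,\qquad\operatorname{Im}\big(\bar u_j(z-z_j)\big)=0\quad(j=1,2,3).$$
On this set $|\sum u_j|^2<3$. Indeed, equality would give $u_1=u_2=u_3$, and then $z_1,z_2,z_3$ would be collinear. Hence there is a $\kappa>1/3$ such that the quadratic form
$$T_0(z)(x)=\sum_j|z-z_j|^2x_j^2-\kappa\Big|\sum_j(z-z_j)x_j\Big|^2,\qquad x\in R^3,$$
is positive semidefinite for $|z|\leqslant2$. It depends linearly on $(1,z,|z|^2)$, so it defines a map positive on the cap.

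Suppose $y\in S^3_+$ and $T_0(z)-(4-|z|^2)y\in S^3_+$ for all $z$. Taking $z=z_j$ and $x=e_j$ shows that the diagonal of $y$ vanishes. Thus $y=0$. But $T_0(z)(1,1,1)/|z|^2\to3-9\kappa<0$ as $z\to\infty$. So (3) fails. ∎

**Theorem 4** (Duality Theorem). *Let $K$ and $C$ be cones as in § 2, with $\dim C<\infty$. Then $(K,C)$ is a duality pair if and only if one of the following holds:*

1) *$C$ is simplicial;*

2) *$\dim K\leqslant2$;*

3) *$K\cong L_3$ and $C$ is symmetric;*

4) *$K$ is a second-order cone and $C$ is a direct sum of second-order cones, rays included.*

*Proof* Cases 1) and 2) are sufficient by Propositions 1 and 3, and case 3) by Theorem 3. In case 4), apply Lemma 5 to each summand of $C$. If $\dim K=\infty$, also use Proposition 2 a).

Conversely, let $C$ be non-simplicial and $\dim K\geqslant3$. By Theorem 2, $K$ is a second-order cone. It has a section $L_3$, so $C$ is symmetric by Theorem 3. If $\dim K\geqslant4$, it also has a section $L_4$. By Lemma 6 and Proposition 2 c), $S^3_+$ is then not a retract of $C$. Hence every simple summand of $C$ has rank at most two. ∎

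## § 7. Kuhn–Tucker's Theorem

**Theorem 5** (Kuhn–Tucker's Theorem). *Let $K$ and $C$ be cones as in § 2, with $\dim C<\infty$. Assume that $C$ is polyhedral, or that $K$ is decomposable, or that $K$ is a finite-dimensional polyhedral or symmetric cone. Then $(K,C)$ is a Kuhn–Tucker pair if and only if one of the following holds:*

1) *$C$ is simplicial;*

2) *$\dim K\leqslant3$, or $K$ is a second-order cone;*

3) *$K\cong L_3\oplus R_+$ and $C$ is symmetric;*

4) *$K\cong L\oplus R_+$ for a second-order cone $L$, and $C$ is a direct sum of second-order cones.*

*Proof* Sufficiency follows from Propositions 1 and 3 and Theorem 4. For necessity, assume that $C$ is not simplicial and $\dim K\geqslant4$. If $C$ is polyhedral, Theorem 1 gives 2).

Let $K=K_1\oplus K_2$. If both summands had dimension at least two, $K$ would have a section isomorphic to $R^4_+$, contrary to Proposition 3 b). So one summand is a ray, and Theorem 4 gives 3) or 4).

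If $K$ were polyhedral, any facet $F$ would form a duality pair with $C$, by Propositions 2 b) and 1 b). As $F$ is polyhedral and $\dim F\geqslant3$, this contradicts Theorem 2.

Finally, let $K$ be the cone of a simple Jordan algebra. If the rank is two, 2) holds. If the rank is at least four, the diagonal matrices provide a section $R^4_+$, which is impossible.

Suppose the rank is three. Then $K$ has the section $S^3_+$, whose block diagonal matrices form a section $L_3\oplus R_+$. By Theorem 3, $C$ is symmetric. Since it is not simplicial, it has $L_3$ as a retract. Thus $(S^3_+,L_3)$ would be a Kuhn–Tucker pair. Consider
$$A(t,x,y,z)=\begin{pmatrix}t&x&y\\x&t&z\\y&z&t\end{pmatrix}.$$
The map $A(t,x,y,0)\mapsto(t,x,y)$ is positive into the cone $t\geqslant(x^2+y^2)^{1/2}$. For $\varepsilon,\eta=\pm1$, the matrix $A(1,\varepsilon,\eta,\varepsilon\eta)$ is positive semidefinite. A positive extension would therefore give a vector $w$ with
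$$(1,\varepsilon,\eta)+\varepsilon\eta\,w\in L_3\qquad(\varepsilon,\eta=\pm1).$$
Apply the positive functional $(\sqrt2,-\varepsilon,-\eta)$ and sum over the four choices of signs. The terms containing $w$ cancel, leaving $4(\sqrt2-2)\geqslant0$. This contradiction excludes rank three. ∎

By Proposition 1, Theorem 5 also determines, under the same assumptions, when every positive map from a section of $K$ into $C$ has a positive extension.

**Remark.** Unlike Theorem 4, Theorem 5 needs an additional assumption. The cone over a three-dimensional half-ball is a section of $L_4\oplus R_+$. It therefore forms a Kuhn–Tucker pair with $L_3$, although this pair is not in the list.

Some information survives for other constraint cones. If a finite-dimensional section of $K$ has a facet of dimension at least three, Proposition 2 and Theorem 4 show that every Kuhn–Tucker pair $(K,C)$ has $C$ symmetric. We do not know whether the same holds for every $K$ of dimension at least four which is not a second-order cone.

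## References

[1] Wang Susheng, The convex vector programming on an order complete ordered topological vector space, *Chin. Ann. of Math.*, **7B**: 1 (1986).

[2] Shi Shuzhong, A separation theorem of convex sets for a complete vector lattice and its application, *Chin. Ann. of Math.*, **6A**: 4 (1985), 432–438.

[3] Zowe, J., The saddle point theorem of Kuhn and Tucker in ordered vector spaces, *J. Math. Anal. Appl.*, **57** (1977), 41–55.

[4] Bonnice, W. E. and Silverman, R. J., The Hahn–Banach extension and the least upper bound properties are equivalent, *Proc. Amer. Math. Soc.*, **18** (1967), 843–849.

[5] Ioffe, A. D., A new proof of the equivalence of the Hahn–Banach extension and the least upper bound properties, *Proc. Amer. Math. Soc.*, **82** (1981), 385–389.

[6] Elster, K.-H. and Nehse, R., Necessary and sufficient conditions for the order-completeness of partially ordered vector spaces, *Math. Nachr.*, **81** (1978), 301–311.

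[7] van Dobben de Bruyn, J., Almost all positive continuous linear functionals can be extended, arXiv:2009.11844.

[8] Aubrun, G., Lami, L., Palazuelos, C. and Plávala, M., Entangleability of cones, *Geom. Funct. Anal.*, **31** (2021), 181–205.

[9] Aubrun, G., Lami, L. and Palazuelos, C., Universal entangleability of non-classical theories, arXiv:1910.04745.

[10] Benzécri, J.-P., Sur les variétés localement affines et localement projectives, *Bull. Soc. Math. France*, **88** (1960), 229–332.

[11] Dette, H. and Studden, W. J., Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$, *Linear Algebra Appl.*, **345** (2002), 169–193.

[12] Sturm, J. F. and Zhang, S., On cones of nonnegative quadratic functions, *Math. Oper. Res.*, **28** (2003), 246–267.

[13] Alfsen, E. M. and Shultz, F. W., Geometry of State Spaces of Operator Algebras, Birkhäuser, Boston, 2003.

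[14] Aliprantis, C. D. and Tourky, R., Cones and Duality, Amer. Math. Soc., Providence, 2007.

[15] Faraut, J. and Korányi, A., Analysis on Symmetric Cones, Oxford University Press, Oxford, 1994.

[16] Ewald, G., Larman, D. G. and Rogers, C. A., The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1–20.

[17] Kakutani, S., Some characterizations of Euclidean space, *Japan. J. Math.*, **16** (1939), 93–97.

[18] Pólik, I. and Terlaky, T., A survey of the S-lemma, *SIAM Review*, **49** (2007), 371–418.
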